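# Large degenerate families for distance-based graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks that use only interatomic distances give the same representation to some pairs of distinct structures, whatever the cutoff. We ask how many structures can share one representation. We construct $2^{(1/2-o(1))(\log_2 n)^2}$ non-congruent three-dimensional crystals, with $n$ atoms per cell, whose atoms have identical lists of neighbor distances. No single-layer network, embedded-atom potential or pointwise distance distribution separates any two of them. This is the correct type of growth: on a generic lattice, with arbitrary atomic positions, the multiplicity is at most $2^{(\log_2 n)^{C}}$. On the same lattices, unlimited message passing reduces the multiplicity to an absolute constant. The constant is at least 128, even for crystals without point symmetry. No such collapse occurs for finite point clouds in dimension $d\ge6$. There, networks of any depth confuse a number of clouds that grows at least as $n^{\alpha}$, with $\alpha$ exponentially large in $d$.

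## I. Introduction

Many models of matter describe an atom through its distances to the other atoms. Embedded-atom potentials [1] and the pointwise distance distribution used to compare crystals [2] read this information once. Distance-based graph neural networks (dGNNs), such as SchNet [3], read it repeatedly, attaching to each distance the current description of the neighbor. If two structures look the same to such a model, no amount of training will give them different properties.

Pozdnyakov and Ceriotti [4] showed that this can happen at infinite cutoff and infinite depth, by constructing degenerate pairs of molecules and of crystals. Li et al. found further pairs among the vertices of regular polyhedra [5]. The finite clouds that a dGNN fails to identify form a set of measure zero [6,7]. There are no degenerate pairs in the plane, and higher-order tests remove them in any fixed dimension [8].

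These results say how rarely information is lost, but not how much is lost. Large degenerate families are classical when all distances are pooled into a single list [9,10]. They also arise when the angular resolution or the cutoff of a model is truncated [11,12]. For exact atom-by-atom distances, we know of no published family whose size grows with the number of atoms, and of no upper bound better than exhaustive enumeration.

Here we give both constructions and upper bounds. The constructions start from the mechanism of Ref. [4], in which a group of atoms is moved between two positions that the remaining atoms cannot tell apart. We show that an unbounded number of such moves can be made independently in one crystal. The upper bounds show where this has to stop. Their proofs are given in the appendices.

## II. Depth and multiplicity in the Weisfeiler-Lehman test

A structure is a finite or periodic set of points, each with a chemical label $h^{(0)}(x)$. The distance-decorated Weisfeiler-Lehman (WL) test of Ref. [4] computes

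$$h^{(L+1)}(x)=\Big(h^{(L)}(x),\ \{\!\{(h^{(L)}(y),|x-y|)\}\!\}_y\Big),$$

where $y$ runs over all atoms, including periodic replicas. Two structures are *indistinguishable at depth $L$* if the labels $h^{(L)}$ occur in them with the same frequencies. Every $L$-layer dGNN then treats them identically, for any cutoff.

For a lattice $\Lambda\subset\mathbb R^3$, consider the $\Lambda$-periodic crystals with at most $n$ atoms per cell. Let $M_L(\Lambda,n)$ be the largest number of them that are pairwise non-congruent and indistinguishable at depth $L$. Congruences preserve chemical labels and include reflections. We write $M_\infty$ when the crystals must be indistinguishable at every depth. In that case the test converges to a partition into *colors*. The list of distances from an atom of color $i$ to the atoms of color $j$ then depends only on $i$ and $j$, and is common to the whole family.

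We call $\Lambda$ *generic* if, in a suitable basis, reciprocal lattice vectors of equal length always have the same indices up to signs. An orthorhombic lattice with periods $p_1,p_2,p_3$ is generic when the numbers $p_l^{-2}$ are rationally independent. Similarly, almost every monoclinic or triclinic cell is generic. The condition places no restriction on the atomic positions, and it holds for the 3D-periodic pairs of Ref. [4] for almost all periods.

All logarithms are in base two.

## III. A superpolynomial family of crystals

We first state the mechanism in a form that covers several constructions. Take disjoint sets of sites $U_1,\dots,U_q$, and partition each $U_i$ into *pieces* $U_i^\tau$. Assume two properties.

1. A group $G$ of isometries preserves each $U_i$ and permutes its pieces transitively. For crystals, the pieces are $\Lambda$-periodic and the linear parts of $G$ preserve $\Lambda$.
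2. If $x\in U_i$ and $j\neq i$, any piece of $U_j$ can be carried to any other by an isometry that fixes $x$.

Now occupy one piece of each $U_i$ with identical atoms, forming $X^{\boldsymbol\tau}=\bigcup_i U_i^{\tau_i}$.

**Switching principle.** *All the structures $X^{\boldsymbol\tau}$ are indistinguishable at depth one. If $G$ is transitive on each $U_i$, they are indistinguishable at every depth.*

To see this, take $x\in U_i$. Let $D_i(x)$ be its list of distances to its own piece. For $j\ne i$, let $D_j(x)$ be its list of distances to a piece of $U_j$, which by property 2 does not depend on the piece. Since $G$ maps pieces to pieces, $D_j(gx)=D_j(x)$ for all $j$ and all $g\in G$. Choosing for each $i$ an element of $G$ that maps $U_i^{\tau_i}$ to $U_i^{\tau_i'}$ therefore gives a bijection $X^{\boldsymbol\tau}\to X^{\boldsymbol\tau'}$ that preserves distance lists. If $G$ is transitive on each $U_i$, then $D_j(x)$ depends only on $i$ and $j$. By induction, $h^{(L)}(x)$ then depends only on $i$ and $L$.

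The difficulty is to satisfy property 2 in both directions for many sets at once. We do so with grids that have the same density but different shapes, as in Roth's method in discrepancy theory [13] and in sparse grids [14].

Use fractional coordinates in any orthorhombic cell, and fix an integer $s$. For each triple $a=(a_1,a_2,a_3)$ of positive integers with sum $s$, define the two pieces

$$U_a^{\pm}=\Big\{x:\ \sin(2^{a_1}\pi x_1)\,\sin(2^{a_2}\pi x_2)\,\sin(2^{a_3}\pi x_3)=\pm1\Big\}.\tag{1}$$

On $U_a$ the coordinate $x_l$ is an odd multiple of $2^{-a_l-1}$, so different triples give disjoint sets. Each piece has $2^{s-1}$ sites per cell.

Reflection in a plane $x_l=c$ exchanges $U_a^+$ and $U_a^-$ whenever $c$ is a multiple of $2^{-a_l}$. Property 1 thus holds for the group generated by $x_1\mapsto-x_1$. If $b\neq a$ is another triple with the same sum, then $b_l<a_l$ for some $l$. Every site of $U_b$ has its $l$-th coordinate in $2^{-b_l-1}\mathbb Z\subset2^{-a_l}\mathbb Z$, so it lies on a mirror that exchanges $U_a^\pm$. This is property 2.

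With $q=\binom{s-1}{2}$, we obtain $2^q$ crystals that are indistinguishable at depth one, each with $n=2^{s-1}q$ atoms per cell.

Few of them are congruent. A congruence is determined by the images of one atom and of its three translates by the cell vectors. We may assume that the first image lies in the unit cell. All four images then lie in a bounded region containing $O(n)$ sites. Each congruence class therefore has $O(n^4)$ members, while $\log n=s+O(\log s)$. This proves our first result.

**Result 1.** *For every orthorhombic lattice, including the cubic one,*

$$M_1(\Lambda,n)\ \ge\ 2^{(1/2-o(1))(\log n)^2}.$$

One might hope to improve the construction until it yields exponentially many crystals. Appendix B rules this out on generic lattices.

**Result 2.** *There is an absolute constant $C$ such that, for every generic lattice and every $n\ge4$,*

$$M_1(\Lambda,n)\ \le\ 2^{(\log n)^{C}}.$$

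The proof shows that every such crystal is determined by the positions and distance lists of $(\log n)^{O(1)}$ suitably chosen atoms.

## IV. Beyond a single layer

Further layers change the picture for crystals.

**Result 3.** *There is an absolute constant $C$ such that $M_\infty(\Lambda,n)\le C$ for every generic lattice and every $n$. If $\Lambda$ is orthorhombic with rationally independent $p_l^{-2}$, then $M_\infty(\Lambda,96)\ge128$.*

The upper bound is proved in Appendix C. For the lower bound, scale each coordinate $t$ to have period 4, and consider three signed patterns on a line.

| Pattern | Sites | Sign | Sign reversed by mirrors at |
|---|---|---|---|
| e | $2\mathbb Z$ | $\cos(\pi t/2)$ | odd integers |
| o | $1+2\mathbb Z$ | $\sin(\pi t/2)$ | even integers |
| f | $\pm\lambda+2\mathbb Z$ | $\pm1$ | all integers |

There are twelve three-letter words $w$ that contain exactly one f. Give them distinct parameters $\lambda_w\in(0,1/2)$. Let $U_w$ be the product of the three patterns, split into two pieces by the product of the signs. Each piece has eight sites per cell.

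The group $G$ generated by reflections in the integer coordinate planes satisfies property 1 and is transitive on each $U_w$. Consider two words $v\neq w$. Either $v$ has e or o where $w$ has f, or at some position one has e and the other has o. In both cases every site of $U_v$ lies on a mirror that reverses the sign on $U_w$. We obtain $2^{12}$ crystals that are indistinguishable at every depth.

We next show that any congruence between two of them belongs to $G$.

- Its linear part maps $\Lambda$ to a commensurate lattice, since both lattices consist of periods of the image. It therefore maps a multiple of each reciprocal basis vector to a reciprocal vector of the same length. By genericity it is diagonal.
- Integer coordinate planes contain 16 atoms per cell, and the other occupied coordinate planes contain 2. The translation part is therefore integral.
- An odd shift would move the planes $\pm\lambda_w+2\mathbb Z$ to unoccupied positions. The translation part is therefore even.

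The six reflections at $t=0,1$ generate $G$ and act on the twelve choices by commuting sign changes. Their product, a translation by $(2,2,2)$, acts trivially. Each congruence class has at most $2^5$ members, which leaves at least $2^7=128$ classes.

These crystals have space group $P1$. Indeed, comparing two words that differ by a single exchange of e and o shows that a symmetry multiplies the e and o patterns on each axis by the same sign. A reflection of that axis never does so. Degeneracy at every depth therefore needs no point symmetry.

Finite clouds in three dimensions also allow more than pairs, as a variation on the icosahedral examples of Ref. [5] shows. Assign five of the six fivefold axes of an icosahedron to the radii $1,\dots,5$, and place an antipodal pair of atoms on each. The axes are equiangular, so all 720 assignments are indistinguishable. The projectors on the six axes sum to twice the identity, so a congruence between two assignments permutes all six axes. Only 60 permutations arise in this way, giving twelve distinct ten-atom clouds.

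From dimension six onward, we can make the multiplicity unbounded at every depth. The construction is a geometric relative of the parity gadgets of Cai, Fürer and Immerman [15].

Work in $\mathbb C^k\subset\mathbb R^d$, with $k=\lfloor d/2\rfloor$ and standard basis $e_l$. Fix an even $s$ with $2\le s<k$, and let $\omega=e^{2\pi i/N}$ with $N\ge3$. For each $s$-element set $I\subset\{1,\dots,k\}$, choose signs $c_{I,l}=\pm1$ that sum to zero, and define

$$U_I^\tau=\Big\{r_I\sum_{l\in I}\omega^{m_l}e_l:\ \sum_{l\in I}c_{I,l}\,m_l\equiv\tau\pmod N\Big\}.\tag{2}$$

For each $l$ add the polygon $U_{\{l\}}=\{r_l\omega^me_l\}$, regarded as a single piece. Choose the radii so that different sets lie on different spheres about the origin.

The group $(\mathbb Z/N)^k$ of coordinate rotations satisfies property 1 and is transitive on every $U_I$. If $|J|=s$ and $I\ne J$, pick $l\in J\setminus I$. Rotating the $l$-th coordinate fixes $U_I$ pointwise and cycles through the pieces of $U_J$. We obtain $N^{\binom ks}$ clouds that are indistinguishable at every depth, each with $\binom ksN^{s-1}+kN$ points.

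A congruence between two of these clouds fixes their barycenter, the origin, and preserves each polygon. There are $(2N)^k$ such maps, and multiplication by $\omega$ preserves every cloud. Each congruence class thus has at most $2^kN^{k-1}$ members.

Like the periodic pairs of Ref. [4], this family is degenerate *componentwise*. Here this means that it stays indistinguishable when the test receives the tuple $(|x_1-y_1|,\dots,|x_k-y_k|)$ in place of $|x-y|$. This holds because all the rotations used above preserve that tuple.

**Result 4.** *Let $d\ge6$, $k=\lfloor d/2\rfloor$, and let $s$ be even with $2\le s<k$. For all large $n$ there are at least $c_d\,n^{\alpha}$ non-congruent clouds of at most $n$ points in $\mathbb R^d$ that are indistinguishable at every depth, where $c_d>0$ and*

$$\alpha=\frac{\binom ks-k+1}{s-1}.$$

*Conversely, a family in $\mathbb C^k$ that is componentwise degenerate at every depth contains at most $C_k\,n^{k2^{k-1}}$ non-congruent $n$-point clouds.*

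The converse is proved in Appendix C. For $d=6$ the construction gives $\alpha=1$. For $s\approx k/2$ it gives $\alpha$ of order $2^k/k^{3/2}$. The optimal exponent for componentwise degeneracies is therefore $2^{d/2}$, up to factors polynomial in $d$.

## V. Significance for chemical ML

The crystals of Eq. (1) involve many length scales, but unbounded multiplicity at depth one also occurs in an ordinary binary alloy.

The four words ee, eo, oe and oo partition the square lattice $\mathbb Z^2$ and assign a sign to every site. Stack copies of this layer to form the simple cubic lattice, and read the two signs as two chemical species. For each word $w$, introduce a fault by reversing the signs of its sites in the layers $z\equiv z_w\pmod N$, where $N\ge3$.

An atom of word $v$ sees the same labeled distances to the sites of another word $w$ in a faulted layer as in a regular one, because a vertical mirror through the atom exchanges the two. Changing $z_v$ only translates the atoms of word $v$, together with their lists. All $N^4$ placements of the faults are therefore indistinguishable at depth one.

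The cell has $n=16N$ atoms, and $\mathbb Z^3$ has $48n$ symmetries modulo cell translations. Hence at least $N^3/768$ of these alloys are non-congruent. They have exactly the same pointwise distance distribution, and the same energy under every embedded-atom potential. They offer a simple test of whether a model can describe the interaction between planar defects.

## VI. Conclusions

The degenerate pairs of Ref. [4] extend to much larger families. On generic orthorhombic lattices, the largest family confused by one layer is quasi-polynomial in the number of atoms, and message passing reduces it to bounded size. For finite clouds in six or more dimensions, no depth gives bounded multiplicity.

The bounds leave some questions open. The exponent of $\log n$ is 2 in Result 1 and a very large constant in Result 2, and the two constants in Result 3 are far apart. Our upper bounds also require a generic lattice or a componentwise degeneracy. They do not cover the additional distance coincidences of lattices such as the cubic one, or general finite clouds.

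## Appendix A: From distances to components

In fractional coordinates, a crystal is a finite subset of the torus $\mathbb T^k=(\mathbb R/\mathbb Z)^k$, with $k=3$. We identify sets with their indicator functions, and let $\sigma$ range over the $2^k$ sign changes of the coordinates. For a finitely supported function $u$, define its symmetrized environment at $x$ as

$$E_x(u)=\sum_\sigma\sum_y u(y)\,\delta_{\sigma(y-x)}.$$

Its mass at the origin is $2^ku(x)$. For a set $Y$, the support of $E_x(Y)$ is $\bigcup_\sigma\sigma(Y-x)$. It contains $Y-x$ and has at most $2^k|Y|$ points.

For $\xi\in\mathbb Z^k$, put

$$w_\xi(x)=\bigotimes_{l=1}^k(\cos2\pi\xi_lx_l,\ \sin2\pi\xi_lx_l),\qquad u_\xi=\sum_yu(y)\,w_\xi(y).$$

Since $w_\xi(x)\cdot w_\xi(y)=\prod_l\cos2\pi\xi_l(x_l-y_l)$, the Fourier coefficients of the environment are

$$\widehat{E_x(u)}(\xi)=2^k\,w_\xi(x)\cdot u_\xi .\tag{A1}$$

*On a generic lattice, if the list of distances from $x$ to a periodic set $X$ equals the list from $y$ to a periodic set $Y$, then $E_x(X)=E_y(Y)$.*

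Indeed, let $\mu$ be the indicator of $X-x$ minus that of $Y-y$. Its periodic extension sums to zero against every Gaussian centered at the origin. Poisson summation gives $\sum_\xi\hat\mu(\xi)e^{-t\|\xi\|^2}=0$ for all $t>0$, where $\|\xi\|$ is the length of the reciprocal vector. Thus $\hat\mu$ sums to zero on each shell of constant length. By genericity, each orbit $\{\sigma\xi\}$ is a union of shells. All Fourier coefficients of $E_0(\mu)$ therefore vanish.

## Appendix B: The upper bound for one layer

### 1. Zeros of exponential sums

We use the following theorem of Evertse, Schlickewei and Schmidt [16, Theorem 1.1]. Let $\Gamma\subset(\mathbb C^*)^m$ be a subgroup of finite rank $r$, and let $c_1,\dots,c_m\in\mathbb C^*$. Then $\sum_i c_iz_i=1$ has at most $\exp((6m)^{3m}(r+1))$ solutions in $\Gamma$ for which no subsum vanishes.

A standard consequence is that *the zeros in $\mathbb Z^3$ of $\sum_{j=1}^m c_je^{2\pi i\,\xi\cdot y_j}$ form a union of at most $R(m)$ cosets of subgroups.*

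To see this, discard the terms with $c_j=0$. At any zero, partition the remaining terms into minimal vanishing subsums. By the theorem, the ratios of the exponentials within each subsum take boundedly many values. Fixing the partition and these ratios confines $\xi$ to a coset, and the sum vanishes on that whole coset.

### 2. A covering lemma

*Let $a_1,\dots,a_T\in\mathbb Z^4$ have entries of absolute value at most $K$, where $K\ge16$. Suppose that for each $t$ there are subgroups $\Gamma_{t,1},\dots,\Gamma_{t,R}$, none containing $a_t$, whose union contains every $a_s$ with $s\ne t$. Then $T\le(\log K)^{c(R)}$.*

We shrink a set of indices $I$, initially complete. We also enlarge subgroups $A_1,\dots,A_R$, initially zero, each generated by some of the $a_s$. Throughout, $A_j\subset\Gamma_{t,j}$ for all $t\in I$. The order of the torsion subgroup of $\mathbb Z^4/A_j$ divides a nonzero minor of the generators, so it is at most $24K^4$.

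Repeat the following round until $I$ is empty.

1. For each $j$ that has not yet been assigned a prime, keep at least half of $I$, so that the orders of the $a_t$ modulo $A_j$ are all infinite or all finite. In the finite case, the order of $a_t$ modulo $\Gamma_{t,j}$ exceeds 1 and divides the order of the torsion subgroup, which has $O(\log K)$ prime factors. Keep a fraction $1/O(\log K)$ of $I$ for which one prime $p_j$ divides all these orders, and assign $p_j$ to $j$ permanently.
2. For each $j$ that has a prime, keep a fraction $1/O(\log K)$ of $I$ on which the exponent of $p_j$ in the order of $a_t$ modulo $A_j$ is constant. This exponent is positive, because $A_j\subset\Gamma_{t,j}$.
3. Remove any $s$ from $I$. For some $j$, at least a fraction $1/R$ of the remaining $t$ satisfy $a_s\in\Gamma_{t,j}$. Keep those indices, and adjoin $a_s$ to $A_j$.

If a round replaces $I$ by $I'$, then $|I|\le(\log K)^{O(R)}(|I'|+1)$. It remains to bound the number of rounds.

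Before $j$ has a prime, each selection of $j$ in step 3 raises the rank of $A_j$. This happens at most four times.

Afterwards, let $Q_j$ be the $p_j$-primary part of the finite subgroup of $\mathbb Z^4/A_j$ generated by $\{a_t:t\in I\}$. It needs at most four generators, and it is nontrivial while $I$ is nonempty. By step 2, the $p_j$-component of $a_s$ has maximal order in $Q_j$, so it generates a direct summand. When $j$ is selected, the new $Q_j$ is a subgroup of the quotient by this summand, and needs fewer generators. Shrinking $I$ never increases the number of generators needed. So this also happens at most four times.

There are thus at most $8R+1$ rounds, which proves the lemma.

### 3. A small determining set

Let $X\subset\mathbb T^3$ have at most $n$ atoms, and put $K=16n$. Choose a minimal subset $S=\{x_1,\dots,x_T\}$ of $X$ such that

$$\operatorname{span}w_\xi(S)=\operatorname{span}w_\xi(X)\quad\text{for all }\xi\in\{0,\dots,K\}^3 .\tag{B1}$$

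By minimality, for each $t$ there is a frequency $\xi_t$ in this box at which $w_{\xi_t}(x_t)$ lies outside the span of $w_{\xi_t}(S\setminus\{x_t\})$. We claim that $T\le(\log K)^{O(1)}$.

Maintain a set $B\subset S$ and a set $I$ of indices of atoms outside $B$, such that the vectors $w_{\xi_s}(x)$, $x\in B$, are independent for every $s\in I$. Start with $B$ empty and $I$ complete.

For $t\in I$, let $F_t(\xi)$ be the Gram determinant of the vectors $w_\xi(x)$, $x\in B\cup\{x_t\}$. Then $F_t(\xi_t)\ne0$. The vectors lie in $\mathbb R^8$, so $|B|\le7$ as long as $I$ is nonempty. In particular, $F_t$ is an exponential sum with a bounded number of terms.

Draw an arrow $t\to s$ between distinct indices of $I$ when $F_t(\xi_s)\ne0$. Within a subset that has no arrows, the zero set of each $F_t$ contains all the other $\xi_s$ and misses $\xi_t$. By part 1, it is a union of boundedly many cosets. Every coset in $\mathbb Z^3$ has the form $\{\xi:(\xi,1)\in\Gamma\}$ for a subgroup $\Gamma\subset\mathbb Z^4$. The covering lemma, applied to $a_t=(\xi_t,1)$, bounds the size of any subset without arrows by $T_0=(\log K)^{O(1)}$.

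By Turán's theorem, the underlying graph has average degree at least $|I|/T_0-1$. Some $t$ therefore has at least $(|I|/T_0-1)/2$ outgoing arrows. Add $x_t$ to $B$, and replace $I$ by the set $I'$ of their endpoints. The independence condition is preserved, and $|I|\le T_0(2|I'|+1)$. After at most eight steps $I$ is empty, so $T\le(3T_0)^8$.

### 4. Counting

Suppose that a crystal $Y$ contains $S$, with the same labels $h^{(1)}$ on $S$ as $X$. Fix a species, and let $u$ be the difference between its indicators in $X$ and in $Y$.

Appendix A gives $E_x(u)=0$ for $x\in S$. By Eqs. (A1) and (B1), for *every* $x\in X$ the Fourier coefficients of $E_x(u)$ vanish on $\{0,\dots,K\}^3$.

The support of $E_x(u)$ has at most $K$ points. A product of at most $K$ factors of the form $e^{2\pi iy_l}-c$ can be chosen to vanish at all its nonzero points, but not at the origin. Integrating this product against $E_x(u)$ gives $u(x)=0$. Hence $X\subset Y$, with matching species. The total mass of an environment fixes the number of atoms, so $X=Y$.

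Finally, consider a family that is indistinguishable at depth one, and translate each member so that its atom $x_1$ is at the origin. Each atom of its set $S$ carries one of at most $n$ labels common to the family. The label of $x_1$ determines $E_0(X)$, whose support has at most $8n$ points and contains $S$. The family therefore has at most $(8n^2)^{(3T_0)^8}$ non-congruent members. This proves Result 2.

## Appendix C: Upper bounds at unlimited depth

Both remaining bounds follow from one statement.

*Fix measures $P_{ij}$ on $\mathbb T^k$. The number of systems $(X_j)$ of nonempty finite sets satisfying*

$$0\in X_1,\qquad E_x(X_j)=P_{ij}\quad\text{for all }i,j\text{ and }x\in X_i\tag{C1}$$

*is bounded by a constant depending only on $k$.*

The sets need not be disjoint, and there may be any finite number of them. In this appendix, "bounded" always means bounded in terms of $k$.

We use two facts about finite subgroups $H,H'\subset\mathbb T^k$. If $[H:H\cap H']\le c$, or equivalently $|H+H'|\le c|H'|$, then $c!\,H\subset H'$. Also $[H:c!\,H]\le(c!)^k$, because $H$ is generated by $k$ elements.

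### 1. Each color consists of boundedly many cosets

*If $E_x(X)$ is the same for all $x$ in a finite set $X\subset\mathbb T^k$, then the group $H$ of translations preserving $X$ satisfies $|X|\le b_k|H|$, for an integer $b_k$ depending only on $k$.*

We use induction on $k$, the case $k=0$ being trivial. Lift the last coordinate to $\mathbb R$. List the occupied layers in order of height as $X(h)\subset\mathbb T^{k-1}$, $h\in\mathbb Z$. The slice of $E_x(X)$ at height zero shows that all layers have the same size $m$, and that each satisfies the hypothesis in dimension $k-1$. The masses of the other slices show that every layer has the same list of distances to the other layers.

The gaps between layers are constant or alternate between two values, as in the one-dimensional classification of Ref. [17]. Indeed, suppose they are not constant, and let $a<b$ be the two smallest values. Every layer then borders exactly one gap $a$. Every layer must also see the distance $b<a+b$, which can only be a single gap.

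It follows that the distance between layers $h$ and $h'$ determines $|h-h'|$. There are therefore measures $P_t$, for $t\ge0$, with

$$E_x(X(h+t))+E_x(X(h-t))=P_t\quad\text{for all }h\text{ and }x\in X(h).\tag{C2}$$

Each $P_t$ has at most $2^km$ support points.

*The layers share a large translation group.* Let $H_h$ be the translation group of $X(h)$. The difference set $X(h)-X(0)$ contains a coset of $H_0+H_h$ and lies in the support of $P_{|h|}$. Thus $|H_0+H_h|\le c|H_h|$, with $c=2^kb_{k-1}$. The group $H_*=c!\,H_0$ preserves every layer, and $m/|H_*|$ is bounded.

*A bounded number of consecutive layers spans all layers.* For $\xi\in\mathbb Z^{k-1}$, let

$$Q(h)=\sum_{x\in X(h)}w_\xi(x)\,w_\xi(x)^{\mathsf T}.$$

We claim that there is a bounded $K$ such that, for every $\xi$, any $K$ consecutive matrices $Q(h)$ span all the others.

Put $g_t(h)=\operatorname{tr}Q(h)Q(h+t)$. This is a sum of $\prod_l\cos^22\pi\xi_l(x_l-y_l)$ over pairs of atoms in the two layers. By Eq. (C2), $g_t(h)+g_t(h-t)$ is independent of $h$. Hence $g_0$ is constant, and $g_t$ has period $2t$ for $t\ge1$. The Gram matrix of a window of $\ell$ consecutive matrices therefore has period $2\,\ell!$.

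Set $\ell_1=1$ and $\ell_{i+1}=\ell_i+2\,\ell_i!$. Let $r_i$ be the largest rank of a window of length $\ell_i$. These ranks are nondecreasing and lie between 1 and $4^{k-1}$, so $r_i=r_{i+1}$ for some $i\le4^{k-1}$.

Take a window of length $\ell_i$ and rank $r_i$. All its shifts by multiples of $2\,\ell_i!$ have rank $r_i$. Two successive shifts lie in a window of length $\ell_{i+1}$, whose rank is no larger, so both have the same span as that window. These longer windows cover $\mathbb Z$, so each shift spans all the $Q(h)$. Every window of length $\ell_{i+1}$ contains one of the shifts, which proves the claim.

*A translate $X'$ that coincides with $X$ on $2K$ consecutive layers equals $X$,* provided that the translation shifts the layer index by an even number. Under this proviso, $X$ and $X'$ occupy the same heights.

Suppose that they agree on layers $h_0-2K,\dots,h_0-1$. Let $u$ be the indicator of $X(h_0)$ minus that of $X'(h_0)$. For $h_0-K\le h<h_0$, Eq. (C2) with $t=h_0-h$ gives $E_x(u)=0$ for all $x\in X(h)$.

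By Eq. (A1), $u_\xi^{\mathsf T}Q(h)u_\xi=0$ on these $K$ layers, for every $\xi$. By the spanning property, the same holds for $h=h_0$. So $E_x(u)=0$, and in particular $u(x)=0$, for all $x\in X(h_0)$. The two layers have the same size, so they coincide. Induction and periodicity give $X=X'$.

To finish, choose an atom $x_h\in X(h)$ for each even $h$, and consider the pattern $(X(h+t)-x_h)_{0\le t<2K}$. Each entry is a union of $H_*$-cosets contained in the support of $P_t$, so only boundedly many patterns can occur. Two of them coincide at a bounded separation $h'-h>0$. The corresponding translation preserves $X$. Together with $H_*$, it generates a group with at most $(h'-h)\,m/|H_*|$ orbits on $X$. This completes the induction.

### 2. All solutions share a large translation group

Let $(X_j)$ solve Eq. (C1), with translation groups $H_j$, and now put $c=2^kb_k$. The set $X_j-X_1$ lies in the supports of both $P_{1j}$ and $P_{j1}$, since these are symmetric under negation. Therefore

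$$|X_j|\le2^k|X_1|,\qquad |H_1+H_j|\le2^k|X_j|\le c|H_j|.$$

In particular, $c!\,H_1$ preserves every $X_j$.

Let $(Y_j)$ be another solution, and let $H_1'$ be the translation group of $Y_1$. We have $H_1\subset X_1\subset\operatorname{supp}P_{11}=\bigcup_\sigma\sigma Y_1$. The last set is a union of at most $c$ cosets of the groups $\sigma H_1'$. Hence $[H_1:H_1\cap\sigma H_1']\le c$ for some $\sigma$. The system $(\sigma Y_j)$ is also a solution, and all its sets are preserved by the fixed group $H=(c!)^2H_1$.

At the cost of a factor $2^k$, it suffices to count $H$-invariant solutions. In these, each color consists of at most $\beta=c\,(c!)^{2k}$ cosets of $H$.

### 3. Counting the solutions

We organize the $H$-invariant solutions in a tree. A node is a sequence of colored points, beginning with the origin in color 1. It represents the solutions that contain those points.

If a node represents more than one solution, choose a color $j$ on which they do not all agree. For each $H$-coset that lies in $Y_j\setminus Y_j'$ for two of these solutions $Y,Y'$, create a child by appending one point $p$ of the coset, with color $j$. The sets $Y_j$ all have the same size, so every solution passes to at least one child. The cosets lie in the support of $P_{1j}$, so there are at most $2^k\beta$ children.

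It remains to bound the depth. Let $p\in Y_j\setminus Y_j'$ be an appended point, and let $x$ be any earlier point on its branch. Since $E_x(Y_j)=E_x(Y_j')$, there is a $\sigma$ with $\sigma(p-x)\in Y_j'-x$. Equivalently,

$$(1-\sigma)x\in Y_j'-\sigma p.\tag{C3}$$

For $x=p$ this fails for every $\sigma$, because $p\notin Y_j'$.

Choose an injection $\iota:\mathbb T^k/H\to\mathbb R$, and give each point the $2^k$ coordinates $z_\sigma(x)=\iota((1-\sigma)x+H)$. Form the polynomial

$$\prod_\sigma\ \prod_{\Gamma\subset Y_j'-\sigma p}\big(z_\sigma-\iota(\Gamma)\big),$$

where $\Gamma$ runs over $H$-cosets. By Eq. (C3), it vanishes at all earlier points of the branch, but not at $p$. The polynomials along a branch are therefore linearly independent. Each has degree at most $\beta$ in every variable, so the depth is at most $(\beta+1)^{2^k}$. The tree has boundedly many leaves, and each represents one solution. This proves the statement.

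### 4. Application to Results 3 and 4

For Result 3, translate each crystal so that an atom of a prescribed color is at the origin. By Appendix A, the color classes of all members of the family solve the same system (C1). Their number is therefore bounded.

For Result 4, center each cloud at its barycenter. Then

$$\sum_y|x_l-y_l|^2=n|x_l|^2+\sum_y|y_l|^2 .$$

Summing over $x$ shows that the last term is common to the family. The componentwise color of $x$ thus determines every $|x_l|$, and in particular the support $I=\{l:x_l\ne0\}$. Componentwise distances then determine the unsigned differences of arguments in all coordinates that two atoms share.

For each coordinate $l$ that is used, rotate the $l$-th plane so that an atom of a prescribed color with $x_l\neq0$ has argument zero. Its list confines all $l$-th arguments to a common set of at most $2n$ values.

Now fix a support $I$. The arguments of the atoms with that support form a system of colored sets in $\mathbb T^{|I|}$. There are at most $(2n)^{|I|}$ positions for one atom of a prescribed color. After translating this atom to the origin, the system solves Eq. (C1), with measures common to the family, and so has boundedly many possibilities.

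Multiplying over all $I$, and using $\sum_I|I|=k2^{k-1}$, gives at most $C_k\,n^{k2^{k-1}}$ clouds.
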